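\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\Hp}{\mathbb{H}}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\kappa}
\newcommand{\wt}{\widetilde}

\title{The number of distinct real shifts\\
needed for time discretization of the heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a homogeneous parabolic problem is solved with the help of the
preconditioners $(\mu I+A)^{-1}$, each distinct shift~$\mu$ costs one
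set-up. We study how many exact solves are needed with at most $m$
distinct positive shifts, fixed in advance, if the error is to be at
most~$\ep$ for $t_0\le t\le\La t_0$ and for every positive definite~$A$.
As $\ep\to0$ this number is asymptotic to $N_m(\La)\log(1/\ep)$, and we
give a variational formula for~$N_m(\La)$. We then prove lower bounds
and construct geometric sequences of shifts that nearly attain them.
In particular, $N_m(\La)\sim m(512\La/27)^{1/(4m)}/\sqrt8$ for fixed~$m$
as $\La\to\infty$. Finally, we show that asymptotically optimal real
shifts always form finitely many clusters, so that a number of set-ups
independent of~$\ep$ attains the best rate possible with positive shifts.
\end{abstract}

\section{Introduction}
Let $A$ be a Hermitian, positive definite operator in a
finite-dimensional inner product space, for instance a discrete
Laplacian, and suppose that the solution $u(t)=e^{-tA}u_0$ of
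\begin{equation}\label{ivp}
u_t+Au=0\quad\text{for $t>0$,}\qquad u(0)=u_0,
\end{equation}
is wanted for all $t\in[t_0,T]$, where $\La:=T/t_0>1$. Quadrature in the
Laplace inversion formula reduces this task to a family of equations
$(zI+A)w=u_0$ with complex~$z$. McLean and Thom\'ee~\cite{MT} solve these
by a conjugate gradient method. For the preconditioner $(\mu I+A)^{-1}$
with real~$\mu$ they find an error reduction factor which, when the
spectrum of~$A$ fills $(0,\infty)$, becomes
\begin{equation}\label{factor}
\biggl|\frac{\sqrt z-\sqrt\mu}{\sqrt z+\sqrt\mu}\biggr|,
\end{equation}
and they minimize it over~$\mu$ at each quadrature point. Every new
value of~$\mu$ calls for a new factorization or multigrid hierarchy.
In \cite[Section~5]{MT} they point out that neighbouring quadrature
points could share a shift, and leave open what this would cost in
iterations. Our purpose is to answer this question for exact solves,
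in a form that does not depend on the contour, the quadrature rule or
the iterative method.

After $n$ solves, with shifts $\mu_1,\dots,\mu_n>0$, every vector
obtainable from~$u_0$ by these solves and by linear combinations has the
form $p(A)u_0$, with $p$ in
\[
X=X(\mu_1,\dots,\mu_n):=
\Bigl\{P(\la)\big/{\textstyle\prod_{j=1}^n}(\la+\mu_j):\deg P\le n\Bigr\}.
\]
Let $\dist$ denote distance in the maximum norm on $0\le\la<\infty$.
Then $\dist(e^{-t\la},X)$ is the supremum, over all~$A$ and all unit
vectors~$u_0$, of the distance from $u(t)$ to $\{p(A)u_0:p\in X\}$.
(For the nontrivial inequality, place the eigenvalues of~$A$ at or near
the $n+2$ alternation points of the best approximation, and weight them
by the moduli of the coefficients of the functional on these points that
annihilates~$X$.) The best worst-case error with $n$ solves and $m$
set-ups is therefore
\[
\mathcal E_{n,m}:=\inf\,\max_{t_0\le t\le T}
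\dist\bigl(e^{-t\la},X(\mu_1,\dots,\mu_n)\bigr),
\]
where the infimum is over positive shifts taking at most $m$ distinct
values. We write $m=\infty$ when there is no such restriction. Thus the
shifts are fixed in advance, whereas the coefficients of~$p$ may depend
on $A$~and $u_0$, as they do in a conjugate gradient method.

For a single time, Andersson~\cite{And} showed that the best convergence
factor with real shifts is $\sqrt2-1$ and is attained by one repeated
shift; see also Borwein~\cite{Bor} and, for refined asymptotics, Xue and
Zhang~\cite{XZ}. For a time interval, G\"uttel and Shao~\cite{GS1,GS2}
determined the asymptotically best single shift, which is our case
$m=1$, and in~\cite{GS2} they also gave an algorithm, based on
Zolotarev's problem, for selecting distinct shifts. B\"orner, Ernst and
G\"uttel~\cite{BEG} optimized a few cyclically repeated shifts
numerically. Druskin, Knizhnerman and Zaslavsky~\cite{DKZ} treated a
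bounded spectrum and all $t\ge0$, and found that real Zolotarev shifts
are then asymptotically optimal. We know of no earlier determination of
the best rate on a finite time interval for $2\le m\le\infty$.

In Section~\ref{sec:rate} we find the exact rate of convergence for an
arbitrary limit distribution of the shifts. It follows that
\begin{equation}\label{Nm}
\lim_{n\to\infty}\mathcal E_{n,m}^{1/n}=e^{-1/N_m},
\end{equation}
with $N_m=N_m(\La)$ given by a variational formula. Hence
$(N_m+o(1))\log(1/\ep)$ solves are necessary and sufficient for the
accuracy~$\ep$, as $\ep\to0$ with $m$~and $\La$ fixed. The upper bound
extends the saddle point analysis of~\cite{And}. For the lower bound we
show that the rate, integrated against $dt/t$, does not depend on the
distribution, and that no space of the same dimension has a larger
integral.

Section~\ref{sec:trade} concerns the trade-off itself. With
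$\ell:=\log\La$ we prove that $N_\infty=2\ell/\pi^2+O(1)$, where the
leading term cannot be lowered even by complex shifts, that
\[
N_m\sim\frac m{\sqrt8}\Bigl(\frac{512\La}{27}\Bigr)^{1/(4m)}
\quad\text{as $\La\to\infty$, for fixed $m$,}
\]
and that for $m\ge\ell$ the excess $N_m-2\ell/\pi^2$ has the exact order
$(\ell^2/m)e^{-\pi^2m/\ell}$, up to an additive constant. For
intermediate~$m$ our upper and lower bounds are close but do not
coincide.

In Section~\ref{sec:cluster} we show that every optimal distribution of
shifts has finite support. Thus $N_m=N_\infty$ for all $m$ from some
$m_*(\La)$ onwards, and shifts with a continuous limit distribution are
never optimal, in contrast to the problem of~\cite{DKZ}. One shift is
optimal if $\La\le3/2$, but
$m_*(\La)\ge(\pi^{-2}-o(1))\,\ell\log\ell$ as $\La\to\infty$.
The short final section illustrates the bounds.

\section{The rate for a given distribution of shifts}\label{sec:rate}
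From now on $[t_0,T]=[1,\La]$. We denote the shifts by
$n\mu_1,\dots,n\mu_n$, where the $\mu_j$ may depend on~$n$. After
rescaling~$\la$, the error is
\[
E_n(t):=\dist(e^{-nt\la},X_n)\le1,\qquad X_n:=X(\mu_1,\dots,\mu_n),
\]
which we consider for all complex $t$ with $\Re t>0$. We put
$\nu_n:=n^{-1}\sum_j\delta_{\mu_j}$, and write $\nu_n\to\nu$ for vague
convergence on $(0,\infty)$. The mass $\|\nu\|$ of the limit may be less
than~$1$.

Let $\nu\ne0$ be any finite positive measure on $(0,\infty)$. With
$a:=\sqrt\mu$ and $\zeta$ in the upper half-plane~$\Hp$, set
\[
\Phi(\zeta):=\int\log\frac{a+\zeta}{a-\zeta}\,d\nu(\mu),\qquad
F(\zeta):=\tfrac12\zeta\Phi'(\zeta)
=\int\frac a2\Bigl(\frac1{a-\zeta}-\frac1{a+\zeta}\Bigr)d\nu(\mu),
\]
where the logarithm has imaginary part in $(0,\pi)$. Note that $F$ maps
$\Hp$ into itself. In terms of $z=\zeta^2=\rho e^{i\phi}$, the real part
of~$\Phi$ is
\begin{equation}\label{U}
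U^\nu(z)=\int g(z,\mu)\,d\nu(\mu),\qquad
g(z,\mu):=\artanh\frac{\cos(\phi/2)}{\cosh(\xi/2)},\quad
\xi:=\log\frac\rho\mu,
\end{equation}
and $F=\rho\,\partial_\rho U^\nu-i\,\partial_\phi U^\nu$. For
$|\phi|<\pi$, the function~$g$ is the Green function of the plane slit
along $(-\infty,0]$, and $e^{-g}$ is the factor~\eqref{factor}. In the
slit plane $U^\nu$ is positive and superharmonic, decreases as $|\phi|$
increases, and is at most $\|\nu\|\log\cot(|\phi|/4)$. We shall use the
Fourier transform
\begin{equation}\label{FT}
\int_{-\infty}^\infty g\,e^{-i\omega\xi}\,d\xi
=\frac{\pi\sinh((\pi-\phi)\omega)}{\omega\cosh(\pi\omega)},
\quad\text{in particular}\quad
\int_{-\infty}^\infty g\,d\xi=\pi(\pi-\phi),
\end{equation}
for $0\le\phi\le\pi$.

The saddle points of $\Phi(\zeta)-t\zeta^2$ are the solutions of
\begin{equation}\label{saddle}
F(\zeta)=t\zeta^2.
\end{equation}
They may reach the real axis, and to deal with this we borrow a device
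from free probability~\cite{BB}. If $\varphi:\Hp\to\Hp$ is analytic and
not an automorphism, its iterates converge to a point of the closed
extended half-plane, the Denjoy--Wolff point. Either this is the only
fixed point of~$\varphi$ in~$\Hp$, and $|\varphi'|<1$ there, or $\varphi$
has no fixed point in~$\Hp$ and maps each horodisc at that point into
itself. By a theorem of Heins~\cite{Hei}, see also~\cite{BBH}, the point
depends continuously on~$\varphi$ under locally uniform convergence
within this class of maps.

For $t\ne0$ with $-\pi/2\le\arg t\le0$, let $\zeta(t)$ be the
Denjoy--Wolff point of $\varphi:=\sqrt{F/t}$, and put
$z(t)=z_\nu(t):=\zeta(t)^2$. The values of~$\varphi$ satisfy
\begin{equation}\label{sector}
\tfrac12|\arg t|<\arg\varphi<\tfrac12(\pi+|\arg t|),
\end{equation}
and its fixed points are the solutions of~\eqref{saddle} in~$\Hp$.
Whenever $\zeta(t)\in\Hp$ we define
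\begin{equation}\label{r}
r_\nu(t):=U^\nu(z(t))-\Re\bigl(tz(t)\bigr).
\end{equation}

\begin{lemma}\label{l:r}
The function $z(t)$ is continuous, finite and nonzero, and lies in~$\Hp$
if $\Re t>0>\Im t$. The function $r_\nu$ extends continuously to $t>0$.
There it is nonnegative and nondecreasing in~$\nu$, the quotient
$r_\nu(t)/t$ is nonincreasing, $r_\nu'(t)=-\Re z(t)$, and
\begin{equation}\label{sumrule}
\int_0^\infty r_\nu(t)\,\frac{dt}t=\frac{\pi^2}2\,\|\nu\|.
\end{equation}
\end{lemma}
\begin{proof}
If $\zeta(t)=\infty$, invariance of horodiscs gives $|\varphi(iy)|\ge y$
for all $y>0$, and if $\zeta(t)=0$ it gives $|\varphi(iy)|\le y$. Both
are impossible, because
\[
\frac{|\varphi(iy)|^2}{y^2}=\frac1{|t|}\int\frac{a\,d\nu}{y(a^2+y^2)}
\]
decreases from $\infty$ to~$0$. By~\eqref{sector} it follows that
$\zeta(t)\in\Hp$ for $\Im t<0$. Since $F(iy)$ is positive imaginary, we
also see that $\zeta(t)$ is imaginary precisely when $t$ is, and then
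$r_\nu(t)=0$. For $t>0$ we have $\Re\zeta(t)\ge0$, so by continuity
$\Re\zeta(t)>0$ whenever $\Re t>0$.

For $\Im t<0$ the root of~\eqref{saddle} is simple, as $|\varphi'|<1$.
Thus $R(t):=\Phi(\zeta(t))-tz(t)$ is analytic, with $R'=-z$ and
$\Re R=r_\nu$, and has a continuously differentiable extension to $t>0$.
In the same way, if $\nu_s$ depends affinely on a parameter~$s$, then
\begin{equation}\label{ds}
\partial_sr_{\nu_s}(t)=U^{\partial_s\nu_s}\bigl(z_{\nu_s}(t)\bigr)
\quad\text{for $\Re t>0>\Im t$,}
\end{equation}
which shows the monotonicity in~$\nu$. Along a ray in the open quadrant,
$r_\nu/|t|$ has the derivative $-U^\nu(z(t))/|t|^2<0$, so it is
nonincreasing also on the positive axis.

In a sector $\theta\le\arg\zeta\le\pi/2$ with $\theta>0$, the
function~$F$ is bounded, and $\Im F\ge c|\zeta|$ on bounded subsets.
Hence, by \eqref{saddle}~and \eqref{sector}, $\zeta(t)\to0$ as
$t\to\infty$ and $\zeta(t)\to\infty$ as $t\to0$, uniformly for $\arg t$
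bounded away from~$0$. By dominated convergence, $R(t)\to0$ in the first
case and $R(t)\to i\pi\|\nu\|$ in the second. In particular
$r_\nu\ge0$, and Cauchy's theorem for $R(t)/t$ in the sector
$-\pi/2\le\arg t\le-\pi/4$ gives
\[
\int_0^\infty r_\nu(se^{-i\pi/4})\,\frac{ds}s=\frac{\pi^2}4\,\|\nu\|.
\]
The nonnegative harmonic function~$r_\nu$ is bounded on the bisector of
the quadrant, so its Poisson representation has no point mass at $0$ or
at~$\infty$. In the variable $\log t$, the Poisson kernel from the
positive axis to the bisector is a convolution kernel of mass~$1/2$,
and \eqref{sumrule} follows.
\end{proof}

For $t>0$ we have
\begin{equation}\label{cont}
r_\nu(t)=r_\nu(t-i)-\Re\int_{t-i}^tz(s)\,ds.
\end{equation}
By Heins' theorem, both $z_\nu(t)$ and $r_\nu(t)$ therefore depend
continuously on~$t$ and on the pair $(F,U^\nu)$, jointly and up to the
positive axis. We also note a scaling property: if the mass of~$\nu$ and
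the points of its support are all multiplied by~$c$, then $r_\nu$ is
multiplied by~$c$. We set $r_0:=0$.

The next two lemmas provide the upper bound for the error. By a
\emph{path} we mean a piecewise smooth arc~$\Gamma$ that starts on
$(0,\infty)$, lies otherwise in~$\Hp$, and ends at a point $z_1\in\Hp$.
We say that it has \emph{level}~$\ga$ at~$t$ if
\[
U^\nu(z)-\Re(tz)\ge\ga\quad\text{on $\Gamma$,}\qquad\text{and}\qquad
-\Re(tz_1)\ge\ga.
\]

\begin{lemma}\label{l:path}
Let $\nu_n\to\nu\ne0$, and suppose that one path has level~$\ga$ at every
$t$ in a compact set $\mathcal T\subset\{\Re t>0,\ \Im t\le0\}$. Then
$\max_{\mathcal T}E_n\le e^{-n(\ga-o(1))}$.
\end{lemma}
\begin{proof}
With $B(\zeta):=\prod_j(\sqrt{\mu_j}-\zeta)/(\sqrt{\mu_j}+\zeta)$, the
function $C_n:=\frac12(B+1/B)$ is even in~$\zeta$. It is thus a rational
function of~$z$ with denominator $\prod_j(\mu_j-z)$, and satisfies
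$|C_n(-\la)|\le1$ for $\la\ge0$ and $|C_n(z)|\ge\sinh(nU^{\nu_n}(z))$.
We write
\[
e^{-nt\la}=\frac1{2\pi i}\int\frac{e^{ntz}}{z+\la}\,dz,
\]
over the contour formed by $\Gamma$, the ray $z_1-[0,\infty)$ and their
mirror images. On this contour $|z+\la|\ge c>0$, and
$\Re(t\bar z)\le\Re(tz)$ for $z\in\Hp$. The two rays contribute
$O(e^{-n\ga})$ and are discarded. On the rest we replace $1/(z+\la)$ by
\[
\frac1{z+\la}\Bigl(1-\frac{C_n(-\la)}{C_n(z)}\Bigr)\in X_n.
\]
By truncating the kernel~$g$ we see that
$\liminf U^{\nu_n}(z_n)\ge U^\nu(z)>0$ whenever $z_n\to z\in\Gamma$.
Hence $|e^{ntz}/C_n(z)|\le e^{-n(\ga-o(1))}$, uniformly on
$\Gamma\times\mathcal T$, which bounds the error so committed.
\end{proof}

\begin{lemma}\label{l:exist}
If $\Re t>0>\Im t$, there is a path of level $r_\nu(t)$ at~$t$.
\end{lemma}
\begin{proof}
The function $V(x+iy):=U^\nu(x+iy)-x\Re t-|y|\,|\Im t|$ is superharmonic
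in the slit plane. In~$\Hp$ it equals $U^\nu(z)-\Re(tz)$, is harmonic,
and has a simple saddle at $z(t)$, with the value $\ga:=r_\nu(t)\ge0$.
Also, $V>\ga$ on the convex set $D:=\{z\in\Hp:-\Re(tz)>\ga\}$.

We claim that any $z_0\in\Hp$ with $V(z_0)>\ga$ can be joined, within
$\{V>\ga\}$, to~$D$ or to the positive axis. By the maximum principle,
the component of $\{V>\ga\}\cap\Hp$ containing~$z_0$ contains a sequence
$z_j=\rho_je^{i\phi_j}$, with $V(z_j)\ge V(z_0)$, that leaves every
compact subset of~$\Hp$. We may assume that $\phi_j$ converges. If the
limit is positive, then $U^\nu(z_j)\to0$, so $z_j\in D$ for large~$j$.
If it is zero, then $\Re(tz_j)\le\|\nu\|\log\cot(\phi_j/4)$ shows that
$\rho_j\phi_j\to0$. Along the circular arc from $z_j$ to~$\rho_j$,
the potential $U^\nu$ increases and $\Re(tz)$ changes by at most
$|t|\rho_j\phi_j$, so that $V>\ga$ on this arc for large~$j$. This proves
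the claim.

Continue the two ascending arcs from the saddle in this manner. If the
continuations met, or both ended in~$D$, or both ended on the positive
axis, we would obtain a Jordan curve in the slit plane, passing through
$z(t)$ along the two arcs, on which $V\ge\ga$; in the last case we add
the mirror images. Its interior would contain points near $z(t)$ with
$V<\ga$, contrary to the minimum principle. So one continuation ends on
the positive axis and the other in~$D$.
\end{proof}

The lower bound will come from comparing~\eqref{sumrule} with the
following inequality, valid for arbitrary spaces. Its proof uses weighted
Fekete points.

\begin{lemma}\label{l:width}
For a sequence of integers $n\to\infty$, let $Y_n$ be spaces of bounded
Borel functions on $[0,\infty)$ with $\dim Y_n\le(D+o(1))n$. If $q$ is
bounded and measurable, and $\dist(e^{-nt\la},Y_n)\le e^{-n(q(t)-o(1))}$
uniformly on $[t_1,t_2]\subset(0,\infty)$, then
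$\int_{t_1}^{t_2}q(t)\,dt/t\le\pi^2D/2$.
\end{lemma}
\begin{proof}
Rescale $\la$ so that the functions to be approximated are $e^{-t\la}$.
Fix $\delta>0$ and put $M:=\dim Y_n$. For $s=t+\delta$, the distance
$d(s)$ in $L_2(0,\infty)$ from the unit vector
$f_s:=\sqrt{2s}\,e^{-s\la}$ to $e^{-\delta\la}Y_n$ is at most
$\sqrt{s/\delta}\,\dist(e^{-t\la},Y_n)$.

Write $[s,s']:=|s-s'|/(s+s')$. Given $\eta>0$, let $s_0,\dots,s_M$ in
$[t_1+\delta,t_2+\delta]$ maximize
$\prod_{i<j}[s_i,s_j]\big/\prod_i(d(s_i)+\eta)$. By Cauchy's determinant
formula, the distance from $f_{s_i}$ to the span of the other $f_{s_j}$
is $\beta_i:=\prod_{j\ne i}[s_i,s_j]$. There is a unit vector
$v=\sum_ic_if_{s_i}$ orthogonal to $e^{-\delta\la}Y_n$. Since
$|c_i|\le1/\beta_i$, we have
$1=\sum_ic_i(f_{s_i},v)\le\sum_id(s_i)/\beta_i$, and hence
$d(s_i)\ge\beta_i/(M+1)$ for some~$i$. Varying this $s_i$ and using the
maximality, we find
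\[
d(s)+\eta\ge\frac1{M+1}\prod_{j\ne i}[s,s_j]
\quad\text{for $t_1+\delta\le s\le t_2+\delta$.}
\]
We take logarithms and use $-\int_0^\infty\log[s,s_j]\,ds/s=\pi^2/2$.
Letting $\eta\to0$ and then $n\to\infty$, we obtain
$\int_{t_1}^{t_2}q(t)\,dt/(t+\delta)\le\pi^2D/2$, and $\delta$ was
arbitrary.
\end{proof}

\begin{theorem}\label{t:rate}
If $\nu_n\to\nu$ along a sequence of integers $n\to\infty$, then along
this sequence
\[
\lim\frac1n\log\max_{1\le t\le\La}E_n(t)=-\min_{1\le t\le\La}r_\nu(t).
\]
\end{theorem}
\begin{proof}
The function $n^{-1}\log E_n$ is nonpositive and symmetric about the real
axis. It is subharmonic for $\Re t>0$, because $E_n$ is the norm of an
analytic function with values in a quotient Banach space. By Lemmas
\ref{l:path}~and \ref{l:exist}, its upper limit is at most $-r_\nu(t)$
for $\Im t<0$; this is trivial if $\nu=0$. The mean value inequality on
small discs, Fatou's lemma and the continuity of~$r_\nu$ then give
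\begin{equation}\label{upper}
E_n(t)\le e^{-n(r_\nu(t)-o(1))},
\quad\text{locally uniformly for $t>0$.}
\end{equation}

Conversely, assume that $E_n\le e^{-n\ga}$ on $[1,\La]$ along a
subsequence. Put $q:=\max(r_\nu,\ga)$ on $[1,\La]$ and $q:=r_\nu$
elsewhere. It suffices to show that
\begin{equation}\label{goal}
\int_{t_1}^{t_2}q(t)\,\frac{dt}t\le\frac{\pi^2}2\|\nu\|
\quad\text{for all $0<t_1<t_2<\infty$,}
\end{equation}
since \eqref{sumrule} then forces $r_\nu\ge\ga$ on $[1,\La]$. If
$\|\nu\|=1$, this follows from \eqref{upper} and Lemma~\ref{l:width}.
In general we must first remove the shifts that escape to $0$ or
to~$\infty$.

Fix $\delta>0$ and $K>\max_{[t_1,t_2]}q$, and let
$k:=\lceil\delta n\rceil$ and $t\in[t_1,t_2]$. For
$\la\ge\la_2:=K/t_1$ we have $e^{-nt\la}\le e^{-Kn}$. For $\la\le\la_1$,
the Taylor polynomial of degree $k-1$ has an error at most
$(et_2\la_1/\delta)^k\le e^{-Kn}$, if $\la_1$ is small enough. To treat
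$(\la_1,\la_2)$, let $p_t\in X_n$ be the best approximation, so that
$|p_t|\le2$ on $[0,\infty)$. The maximum principle for
$p_t(-\zeta^2)B(\zeta)$ in $\Re\zeta>0$ gives
$|p_t(-z)|\le2\exp(nU^{\nu_n}(|z|))$. By~\eqref{FT} we have
$\int_0^\infty U^{\nu_n}(\rho)\,d\rho/\rho=\pi^2$. For any small
$\eta>0$ there are therefore radii $\rho_1\in[\eta/e,\eta]$ and
$\rho_2\in[1/\eta,e/\eta]$, independent of~$t$, such that
$|p_t|\le2e^{\pi^2n}$ on both circles $|\la|=\rho_i$.

Between these circles, $p_t$ is the sum of its principal parts there and
of the Cauchy integrals over the circles. We keep $k$ terms in the power
series of each of the two integrals. The resulting error on
$(\la_1,\la_2)$ is at most
$Ce^{\pi^2n}\max(\eta/\la_1,\eta\la_2)^k\le Ce^{-Kn}$, for a small~$\eta$
independent of~$n$. The piecewise defined approximations so obtained have
errors at most $E_n(t)+Ce^{-Kn}$, and lie in a space of dimension at most
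\[
n\,\nu_n([\eta/e,e/\eta])+3k\le\bigl(\|\nu\|+3\delta+o(1)\bigr)n.
\]
Now Lemma~\ref{l:width} yields~\eqref{goal}, on letting $\delta\to0$.
\end{proof}

\begin{corollary}\label{c:N}
For $1\le m\le\infty$ the limit~\eqref{Nm} exists, and
\begin{equation}\label{var}
N_m=\min\bigl\{\|\nu\|:\ r_\nu\ge1\text{ on }[1,\La]\bigr\},
\end{equation}
over measures supported on at most $m$ points (over all finite measures
if $m=\infty$). If a sequence of admissible shifts attains the
rate~\eqref{Nm}, then each vague limit point of~$\nu_n$ is a probability
measure that maximizes $\min_{[1,\La]}r_\nu$ among the admissible
probability measures.
\end{corollary}
\begin{proof}
Let $\ga_m$ be the supremum of $\min_{[1,\La]}r_\nu$ over admissible
probability measures. It is finite by~\eqref{sumrule}. It is positive,
because $r_{\delta_1}(t)/t$ is nonincreasing and not identically zero,
and $r_{\delta_\mu}(t)=r_{\delta_1}(\mu t)$. Each admissible probability
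measure is a limit of admissible~$\nu_n$. Conversely, any admissible
sequence has a subsequence converging to an admissible~$\nu$ with
$\|\nu\|\le1$, and $\min r_\nu\le\ga_m\|\nu\|$ by scaling.
Theorem~\ref{t:rate} thus shows that
$\mathcal E_{n,m}^{1/n}\to e^{-\ga_m}$, and that the limit points of
optimal sequences have mass~$1$ and attain~$\ga_m$. Scaling once more
gives~\eqref{var}, with $N_m=1/\ga_m$.
\end{proof}

\section{Set-ups versus iterations}\label{sec:trade}
To estimate~\eqref{var} we relate $r_\nu$ to the values of~$U^\nu$ on the
imaginary axis, which depend linearly on~$\nu$. The relevant kernel is
\[
\ka(\xi):=g(ie^\xi,1)=\artanh\frac1{\sqrt2\cosh(\xi/2)}
=\sqrt2\int_0^{e^{-|\xi|/2}}\frac{1-v^2}{1+v^4}\,dv.
\]
Since the integrand decreases, with $\ka(0)=\log(1+\sqrt2)=0.881\dots$
we have
\begin{equation}\label{kappa}
\ka(0)\le\ka(\xi)e^{|\xi|/2}\le\sqrt2,\qquad
\ka(\xi)e^{|\xi|/2}\to\sqrt2\quad\text{as $|\xi|\to\infty$.}
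\end{equation}

\begin{lemma}\label{l:axis}
\textup{(a)} If $U^\nu(iy)\ge1$ for $1/(3\La)\le y\le2$, then
$r_\nu\ge1$ on $[1,\La]$.

\textup{(b)} If $\La>2$ and $r_\nu\ge1$ on $[1,\La]$, then
$U^{\wt\nu}(iy)\ge1$ for $1/\La\le y\le1/2$, where
$\wt\nu:=\nu+2\delta_{1/\La}+2\delta_{1/2}$.
\end{lemma}
\begin{proof}
(a) Consider the path that follows $|z|=1/(3\La)$ from the positive to
the imaginary axis, then that axis to~$2i$, and then $|z|=2$ to
$z_1=2e^{2\pi i/3}$. Let $c:=\cos\phi$, so that
$\cos(\phi/2)=\sqrt{1+c}/\sqrt2$, and let $1\le t\le\La$. Since
$v^{-1}\artanh v$ increases, on the first arc
$U^\nu\ge\sqrt{1+c}\ge1+c/3\ge1+t\Re z$. Since $v^{-2}\artanh v$
decreases for $v\le1/\sqrt2$, on the second arc
$U^\nu\ge1+c\ge1+t\Re z$. Also $-t\Re z_1\ge1$, so the path has
level~$1$. After scaling $\nu$ to unit mass, Lemma~\ref{l:path} and
Theorem~\ref{t:rate} give the assertion.

(b) At both ends, $U^{\wt\nu}(iy)\ge2\ka(0)>1$. Suppose that there is an
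interior minimum $u<1$, attained at~$y$. At $z=iy$ the function~$F$
belonging to~$\wt\nu$ then has $\Re F=0$ and
\[
\Im F=\int\frac v{\sqrt2}\,\frac{1+v^2}{1+v^4}\,d\wt\nu,
\quad\text{where } v:=e^{-|\log(y/\mu)|/2}.
\]
The integrand lies between $v/\sqrt2$ and $0.86v$, so that
$u/2\le\Im F\le u$ by~\eqref{kappa}. Hence \eqref{saddle} holds for some
real $t\in[u/(2y),u/y]$, and $r_\nu(t)\le r_{\wt\nu}(t)=u<1$. Since
$t<\La$, we must have $t<1$. But then $r_\nu(1)\le r_\nu(t)/t\le2y<1$,
a contradiction.
\end{proof}

For an infinite geometric sequence of shifts with ratio~$e^\si$, the
least value of the potential on the imaginary axis is
\begin{equation}\label{Theta}
\Theta(\si):=\sum_{j\in\mathbb Z}\ka\bigl((j+\tfrac12)\si\bigr)
=\frac{\pi^2}{2\si}
+\sum_{j=1}^\infty\frac{(-1)^j\sinh(\pi^2j/\si)}{j\cosh(2\pi^2j/\si)}.
\end{equation}
Indeed, the product expansion of $\cosh$ and the power series of
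$\artanh$ show that $\ka$ is completely monotone as a function
of~$\xi^2$. It is thus a mixture of Gaussians, and a periodized Gaussian
is smallest midway between its peaks. The second form in~\eqref{Theta}
follows from~\eqref{FT} by Poisson summation. By~\eqref{kappa},
\begin{equation}\label{Thetabd}
\ka(0)\le\Theta(\si)\sinh(\si/4)\le\sqrt2,
\end{equation}
and the upper bound is approached as $\si\to\infty$.

\begin{theorem}\label{t:trade}
For $1\le m<\infty$ and $\ell=\log\La>0$,
\[
\max\Bigl(\frac{2\ell}{\pi^2},\
\frac m{\sqrt2}\sinh\frac{\ell-11}{4m}-4\Bigr)
\le N_m\le\frac m{\Theta((\ell+8)/m)}+2.
\]
Moreover, $2\ell/\pi^2\le N_\infty\le2(\ell+8)/\pi^2+2$.
\end{theorem}
\begin{proof}
We use logarithmic coordinates for both $\mu$~and $y$. For the upper
bound let $\si:=(\ell+8)/m$. Place the mass $1/\Theta(\si)$ at each of
$m$ points $\xi_1<\dots<\xi_m$ with spacing~$\si$, and an additional unit
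mass at each of $\xi_1$~and $\xi_m$. By \eqref{kappa}~and
\eqref{Thetabd}, for $d\ge0$,
\[
\frac1{\Theta(\si)}\sum_{j\ge1}\ka(d+j\si)
\le\frac{\sqrt2}{\ka(0)^2}\,\frac{\sinh(\si/4)}{e^{\si/2}-1}\,\ka(d)
\le\ka(d).
\]
The additional masses therefore make up for the missing part of the
infinite sequence, and the potential is at least~$1$ on $[\xi_1,\xi_m]$.
If $\si\ge6$, the same inequalities give $\ka(d)\ge\Theta(\si)$ for
$0\le d\le\si/2-3$. In all cases the potential is at least~$1$ on an
interval of length $m\si-6>\log(6\La)$, and Lemma~\ref{l:axis}(a) applies
after a translation. Letting $m\to\infty$ gives the upper bound
for~$N_\infty$.

The lower bound $2\ell/\pi^2$ is immediate from~\eqref{sumrule}. For the
other one we may assume $\ell>11$. Let $\nu$ be a minimizer
in~\eqref{var}. In the coordinate $\xi=\log(\La y)$,
Lemma~\ref{l:axis}(b) and~\eqref{kappa} show that
\begin{equation}\label{W}
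W(\xi):=\sqrt2\int e^{-|\xi-\xi'|/2}\,d\wt\nu(\xi')\ge1
\quad\text{for $0\le\xi\le J:=\ell-\log2$.}
\end{equation}
Moving any atom outside $[0,J]$ to the nearer end preserves this
inequality, so we may assume that the atoms of~$\nu$ are
$0\le\xi_1\le\dots\le\xi_m\le J$, with repetitions if necessary. Put
\[
\si_0:=2(\xi_1-5)_+,\qquad\si_j:=\xi_{j+1}-\xi_j\quad(0<j<m),\qquad
\si_m:=2(J-\xi_m-5)_+.
\]
Between $\xi_j$ and $\xi_{j+1}$ we have $W''=W/4$, so the integral of~$W$
over this gap is $4\sinh(\si_j/4)$ times the value of~$W$ at its
midpoint. At $\xi=5$ the two added atoms contribute at most
$4\sqrt2e^{-5/2}<1/2$. If $\xi_1>5$, it follows that
$W(\xi)\ge\frac12e^{(\xi-5)/2}$ for $\xi\le\xi_1$. In any case
$\int_{-\infty}^{\xi_1}W\ge2\sinh(\si_0/4)$, and similarly at the other
end. Hence
\begin{equation}\label{gaps}
4\sqrt2(N_m+4)=\int_{-\infty}^\infty W\,d\xi
\ge2\sinh\frac{\si_0}4+4\sum_{j=1}^{m-1}\sinh\frac{\si_j}4
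+2\sinh\frac{\si_m}4,
\end{equation}
where
\begin{equation}\label{total}
\tfrac12\si_0+\si_1+\dots+\si_{m-1}+\tfrac12\si_m\ge J-10\ge\ell-11.
\end{equation}
The convexity of $\sinh$ on $[0,\infty)$ completes the proof.
\end{proof}

By Lemma~\ref{l:width}, the lower bound $2\ell/\pi^2$ holds for
approximation from any spaces of dimension $n+1$, and so also for $n$
complex shifts. This constant is familiar from Zolotarev's problem. The
dependence on~$m$ can be made precise at both ends of the range, and we
begin with few shifts.

\begin{theorem}\label{t:few}
For each fixed $m<\infty$,
\[
N_m\sim\frac m{\sqrt8}\Bigl(\frac{512\La}{27}\Bigr)^{1/(4m)}
\quad\text{as $\La\to\infty$.}
\]
\end{theorem}
\begin{proof}
Consider measures $\nu=\sum_{j=1}^mw_j\delta_{\mu_j}$ depending on~$\La$,
with $a_j=\sqrt{\mu_j}$ in increasing order. If $a_m\to0$ and
$\sum w_ja_j\to\alpha\in(0,\infty)$, then $F\to-\alpha/\zeta$ and
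$U^\nu\to2\alpha\Re(1/\zeta)$, locally uniformly in~$\Hp$. For this limit
the saddle is $\zeta=(\alpha/t)^{1/3}e^{i\pi/3}$, so that, by
\eqref{cont} and Heins' theorem,
\begin{equation}\label{end1}
r_\nu(1)\to\tfrac32\alpha^{2/3}.
\end{equation}
Next suppose that $a_1\sqrt\La\to\infty$ and
$\La^{-1/2}\sum w_j/a_j\to\beta\in(0,\infty)$. After multiplying
the~$\mu_j$ by~$\La$ and dividing $t$ by~$\La$, we have
$F\to\beta\zeta$ and $U^\nu\to2\beta\Re\zeta$, with the saddle
$\zeta=\beta/t$. Thus
\begin{equation}\label{end2}
r_\nu(\La)\to\beta^2.
\end{equation}
By monotonicity in~$\nu$, these conclusions hold also for $\alpha=0$ and
for $\beta=0$.

Now let $\nu$ be a minimizer in~\eqref{var} and put $K:=\La^{1/(4m)}$.
By Theorem~\ref{t:trade}, $w_j=O(K)$. Then \eqref{gaps} gives
$\si_j\le\ell/m+O(1)$, and \eqref{total} shows that
$\si_j=\ell/m+O(1)$ for $0\le j\le m$. In particular, for large~$\La$ no
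atom was moved in that proof, and
\[
a_1\sqrt\La\asymp K,\qquad a_{j+1}/a_j\asymp K^2,\qquad a_m\asymp K^{-1}.
\]
The sums defining $\alpha$~and $\beta$ are therefore bounded, and all but
one of the terms in each tend to zero. From \eqref{end1}~and
\eqref{end2},
\[
w_ma_m\ge\sqrt{8/27}-o(1),\qquad w_1/a_1\ge(1-o(1))\sqrt\La.
\]
At the point $\frac12(\xi_j+\xi_{j+1})+s$, with $s$ fixed, \eqref{W}
reads
\[
\sqrt{2a_j/a_{j+1}}\,\bigl(w_je^{-s/2}+w_{j+1}e^{s/2}\bigr)\ge1-o(1).
\]
The two coefficients are bounded. Passing to subsequences and taking the
infimum over~$s$, we conclude that $8w_jw_{j+1}a_j/a_{j+1}\ge1-o(1)$.
The product of these $m+1$ inequalities gives
$\prod_j(8w_j^2)\ge(1-o(1))(512\La/27)^{1/2}$, and the inequality of the
arithmetic and geometric means yields the lower bound.

For the upper bound, choose
\begin{equation}\label{choice}
w_j=w:=\frac1{\sqrt8}\Bigl(\frac{512\La}{27}\Bigr)^{1/(4m)},\qquad
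a_j:=\frac w{\sqrt\La}\,(8w^2)^{j-1}.
\end{equation}
Then $wa_m=\sqrt{8/27}$, so both $r_\nu(1)$ and $r_\nu(\La)$ tend to~$1$.
At an interior minimum of~$r_\nu$ we have $z(t)=iy$ by Lemma~\ref{l:r},
and hence $r_\nu(t)=U^\nu(iy)$ and $\Re F=0$. Thus $y$ is a critical
point of $U^\nu(iy)$, and lies in $[\mu_1,\mu_m]$. Within a bounded
logarithmic distance of an atom, $U^\nu(iy)\to\infty$. Elsewhere,
by~\eqref{kappa}, the two neighbouring atoms contribute at least
$(1-o(1))\,2\sqrt2\,w\,(8w^2)^{-1/2}=1-o(1)$. Hence
$\min_{[1,\La]}r_\nu\ge1-o(1)$, and scaling completes the proof.
\end{proof}

With many shifts, the loss in comparison with $2\ell/\pi^2$ is
exponentially small in the number of shifts per unit of $\log t$. The
next theorem shows that no choice of positions and multiplicities reduces
this loss by more than a constant factor, apart from a bounded term. The
last step of its proof adapts Newman's argument~\cite{New}.

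\begin{theorem}\label{t:many}
There are absolute constants $c,C>0$ such that, if $\ell\le m<\infty$ and
$\si:=\ell/m$, then
\[
c\,\ell\si e^{-\pi^2/\si}-C\le N_m-\frac{2\ell}{\pi^2}
\le C\,\ell\si e^{-\pi^2/\si}+C.
\]
\end{theorem}
\begin{proof}
With $\si':=(\ell+8)/m\le9$, Theorem~\ref{t:trade} and~\eqref{Theta}
bound the middle term by $C(\ell+8)\si'e^{-\pi^2/\si'}+C$. If
$m\ge\ell^2$, this is at most~$C$. Otherwise $\ell>1$, $\si'\le9\si$ and
$1/\si'\ge1/\si-8$, and the upper bound again follows.

For the lower bound we may assume $\ell>2$ and $m<\ell^2$, since
otherwise $\ell\si\le2$. Let $\nu$ be a minimizer, let $\wt\nu$ be as in
Lemma~\ref{l:axis}(b), and let $\chi$ be the indicator function of
$[0,J]$, where $J=\ell-\log2$. We write $z=e^{\xi+i\phi}/\La$ with
$0<\phi<2\pi$, and use $\|\cdot\|_\phi$ for the $L_1$-norm in~$\xi$ at
fixed~$\phi$. Since $U^{\wt\nu}\ge\chi$ for $\phi=\pi/2$, \eqref{FT}
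gives
\begin{equation}\label{excess}
\Delta:=\|U^{\wt\nu}-\chi\|_{\pi/2}=\tfrac12\pi^2(N_m+4)-J.
\end{equation}
Let $F$ belong to~$\wt\nu$, and let $U_0$~and $F_0$ belong to the measure
$2\pi^{-2}\chi\,d\xi$. The kernels of $U_0$~and $F_0$ decay exponentially
in~$\xi$, and by~\eqref{FT} their integrals are $\pi(\pi-\phi)$ and
$i\pi$. Therefore
\[
\|U_0-\chi\|_{\pi/2}\le C\quad\text{and}\quad
\|F_0-2i\chi/\pi\|_\phi\le C\quad\text{for $\pi/2\le\phi\le\pi$.}
\]
The function $v:=U^{\wt\nu}-U_0$ is harmonic in the strip
$\pi/2\le\phi\le3\pi/2$, is odd about $\phi=\pi$, and decays as
$|\xi|\to\infty$. By Poisson's formula $\|v\|_\phi\le\Delta+C$ throughout
the strip. Since $|\nabla v|=|F-F_0|$, the interior gradient estimate on
discs of radius~$\si$ shows that, on the line $\phi=\pi/2+\si$,
\begin{equation}\label{bsmall}
\int_0^J|b|\,d\xi\le\frac\pi2\int_0^J\Bigl|F-\frac{2i}\pi\Bigr|\,d\xi
\le\frac{C(\Delta+1)}\si,\quad\text{where }
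b:=\frac{F-2i/\pi}{F+2i/\pi}.
\end{equation}

As a function of $\zeta\in\Hp$, $b$ is a Blaschke product of degree at
most $2(m+2)$, and $|b(-\bar\zeta)|=|b(\zeta)|$. For a zero~$\zeta_0$
with argument~$\psi$,
\[
\int_{\arg\zeta=\theta}
\log\Bigl|\frac{\zeta-\bar\zeta_0}{\zeta-\zeta_0}\Bigr|\,
\frac{|d\zeta|}{|\zeta|}
=2\min(\theta,\psi)\bigl(\pi-\max(\theta,\psi)\bigr).
\]
The mean of this quantity over the two rays $\theta=\phi/2$ and
$\theta=\pi-\phi/2$ is at most $\pi\phi/2$. Since
$d\xi=2|d\zeta|/|\zeta|$, we obtain
$-\int_{-\infty}^\infty\log|b|\,d\xi\le2\pi\phi(m+2)$. Our assumptions
imply $(m+2)/J\le1/\si+C$, so Jensen's inequality gives
\[
\frac1J\int_0^J|b|\,d\xi
\ge\exp\Bigl(-(\pi^2+2\pi\si)\frac{m+2}J\Bigr)\ge c\,e^{-\pi^2/\si}.
\]
Together with \eqref{excess}~and \eqref{bsmall}, this proves the lower
bound.
\end{proof}

\section{Clustering of optimal shifts}\label{sec:cluster}
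Theorem~\ref{t:many} might suggest that each further set-up brings some
gain in the rate. We now show that the gain ceases altogether after
finitely many. Call a probability measure \emph{optimal} if it maximizes
$\min_{[1,\La]}r_\nu$ among all probability measures on $(0,\infty)$. By
Corollary~\ref{c:N}, optimal measures exist, and they include all limit
distributions of shifts that attain the rate $e^{-1/N_\infty}$.

\begin{theorem}\label{t:finite}
Every optimal measure has finite support. Consequently there is a least
integer $m_*(\La)$ such that $N_m=N_\infty$ for all $m\ge m_*(\La)$.
\end{theorem}
\begin{proof}
Let $\nu$ be optimal and $\ga:=\min_{[1,\La]}r_\nu$. If the minimum is
attained at an interior point~$t$, then $z(t)=iy$, and $y$ is a critical
point of $U^\nu(iy)$. This function of~$y$ is real analytic and not
constant, $z(t)$ ranges over a compact set not containing~$0$, and $y$
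determines~$t$ by~\eqref{saddle}. The minimum is therefore attained at
only finitely many points $t_1,\dots,t_p$ of $[1,\La]$. Put
$z_j:=z(t_j)$ and $b_j:=\ga+t_j\Re z_j$.

Let $\tau$ be a finitely supported probability measure with no atom at
any~$z_j$, and let $\nu_s:=(1-s)\nu+s\tau$. For $\Re t>0>\Im t$ and
$z=z_{\nu_s}(t)$, equations \eqref{r}~and \eqref{ds} give
\[
\partial_sr_{\nu_s}(t)=U^\tau(z)-U^\nu(z)
=\frac{U^\tau(z)-r_{\nu_s}(t)-\Re(tz)}{1-s}.
\]
The right side tends to $U^\tau(z_j)-b_j$ as $(s,t)\to(0,t_j)$. Suppose
that all these limits were positive. Integrating in~$s$ and letting $t$
become real, we would get $r_{\nu_s}\ge r_\nu+cs$ in fixed neighbourhoods
of the~$t_j$, for small~$s$. On the rest of $[1,\La]$ we would have
$r_{\nu_s}>\ga$ by continuity, and $\nu$ would not be optimal.

Thus the convex set of all vectors $(U^\tau(z_j)-b_j)_{j=1}^p$ does not
meet the open positive orthant. By separation there are $\omega_j\ge0$,
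with sum~$1$, such that
\begin{equation}\label{G}
G(\mu):=\sum_j\omega_jg(z_j,\mu)\le\sum_j\omega_jb_j
\end{equation}
for all $\mu>0$ different from the~$z_j$. If $z_j$ is real, then
$g(z_j,\cdot)$ is unbounded, so $\omega_j=0$. We omit all indices with
$\omega_j=0$. For those that remain, $z_j\in\Hp$ and $b_j=U^\nu(z_j)$, so
the right side of~\eqref{G} equals $\int G\,d\nu$. Hence $\nu$ is
supported on the points where $G$ attains its maximum. With
$z_j=\rho_je^{i\phi_j}$,
\[
\sqrt\mu\,G'(\mu)=\sum_j\omega_j\sqrt{\rho_j}\cos(\phi_j/2)\,
\frac{\rho_j-\mu}{|z_j-\mu|^2}
\]
is a nonzero rational function of~$\mu$, so there are only finitely many
such points.
\end{proof}

Our last result shows that the optimality of a single shift, known for a
single time~\cite{And}, persists on short intervals and fails on long
ones.

\begin{theorem}\label{t:mstar}
If $1<\La\le3/2$, every optimal measure is a point mass. As
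$\La\to\infty$,
\[
m_*(\La)\ge\bigl(\pi^{-2}-o(1)\bigr)\log\La\,\log\log\La.
\]
\end{theorem}
\begin{proof}
We keep the notation of the previous proof. Since $G'=0$ on the support
of~$\nu$, and
$\int\mu\,\partial_\mu g(z_j,\mu)\,d\nu=-\Re F(\sqrt{z_j})=-t_j\Re z_j$,
we have $\sum_j\omega_jt_j\Re z_j=0$. By continuity, $z(t)$ is imaginary
for some $t\in[1,\La]$.

The function $H(z):=\zeta F(\zeta)=\int az(\mu-z)^{-1}d\nu$ maps $\Hp$
into itself, and $H(z)=tz^{3/2}$ at $z=z(t)=\rho e^{i\phi}\in\Hp$. For
real~$t$, the Schwarz--Pick inequality $|H'|\le\Im H/\Im z$ therefore
gives
\[
\Bigl|\frac{d\log t}{d\log z}+\frac32\Bigr|
=\Bigl|\frac{zH'}H\Bigr|\le\frac{\sin(3\phi/2)}{\sin\phi}
=2\cos(\phi/2)-\frac1{2\cos(\phi/2)}.
\]
While $\phi\ge3\pi/8$, the right side is less than $\varrho:=1.062$, and
then
\[
\Bigl|\frac{d\phi}{d\log t}\Bigr|\le\frac\varrho{9/4-\varrho^2}<0.95,
\qquad
\Bigl|\frac{d\log\rho}{d\log t}\Bigr|\le\frac1{3/2-\varrho}<2.3.
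\]
Let $\La\le3/2$. Since $0.95\log(3/2)<\pi/8$, it follows that
$\phi>3\pi/8$ on all of $[1,\La]$, and that $\log\rho$ varies there by
less than $0.94$. By~\eqref{U},
\[
\partial_\xi g=-\frac{\cos(\phi/2)}2\,
\frac{\sinh(\xi/2)}{\sinh^2(\xi/2)+\sin^2(\phi/2)},
\]
so $g$ is strictly concave in~$\xi$ where $|\sinh(\xi/2)|<\sin(\phi/2)$.
As $\sinh0.47<\sin(3\pi/16)$, the function~$G$ is strictly concave in
$\log\mu$ between the smallest and the largest~$\rho_j$. It increases to
the left of this interval and decreases to the right, so it has only one
maximum point.

For the second statement, let $m:=\max(m_*,\lceil\ell\rceil)$ and
$\si:=\ell/m$. Since $N_m=N_\infty$, Theorems \ref{t:trade}~and
\ref{t:many} give $\ell\si e^{-\pi^2/\si}\le C$. Hence
$m/\ell\ge(\pi^{-2}-o(1))\log\ell$, and in particular $m=m_*$ for
large~$\ell$.
\end{proof}

We do not expect the constant $3/2$ to be sharp, and we have not
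determined the order of growth of $m_*(\La)$. By Theorem~\ref{t:many},
however, $\lceil\pi^{-2}\ell\log\ell\rceil$ shifts already give
$N_m\le N_\infty+C$ for large~$\ell$.

\section{An illustration}
In the original variables, the choice~\eqref{choice} amounts to using
each of the shifts
\[
\frac n{\sqrt8\,mT}\Bigl(\frac{512\,T}{27\,t_0}\Bigr)^{(j-3/4)/m},
\qquad1\le j\le m,
\]
for $n/m$ of the $n$ solves. By Theorem~\ref{t:few}, this is
asymptotically best for fixed~$m$ on long intervals. A second set-up thus
lowers the growth of the iteration count from $\La^{1/4}$ to $\La^{1/8}$.

Table~\ref{tab} concerns the case in which $m$ grows in proportion
to~$\ell$. It lists the limits of the two bounds of
Theorem~\ref{t:trade}, divided by $2\ell/\pi^2$, as $m\to\infty$ with
$\La^{1/m}=e^\si$ fixed. The entries are the values of
$\max\bigl(1,\pi^2\sinh(\si/4)/(\sqrt8\,\si)\bigr)$ and
$\pi^2/(2\si\Theta(\si))$, rounded outwards.

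\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\begin{center}
\caption{Number of solves on long intervals, relative to unrestricted
shifts.}\label{tab}
\medskip
\begin{tabular}{c|cccc}
$\La^{1/m}$&$10$&$10^2$&$10^3$&$10^4$\\
\hline
lower bound&1.000&1.078&1.375&1.875\\
geometric shifts&1.007&1.114&1.390&1.882
\end{tabular}
\end{center}
\end{table}

In this limit, one set-up per decade of time costs less than one per cent
in additional solves, compared with any choice of real or complex shifts.
With one set-up for every three decades, no choice of positive shifts
avoids a loss of 37~per cent.

\end{document}
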